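# Minimax Length of Mean Response Intervals in Heteroscedastic Functional Linear Regression with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The wild bootstrap of Yeon et al. (2025) gives confidence intervals for a mean response in functional linear regression when the errors may be skewed and their variance function is unknown. The order of the interval length does not benefit from responses that are nearly free of error. We determine how much any method can gain from such responses. We assume Gaussian regressors, polynomially decaying eigenvalues and slope coefficients, and errors with eight moments. The conditional standard deviation $\sigma(X)$ obeys a given bound on its lower quantiles but need not be smooth. We find the minimax expected length of uniformly valid intervals, up to constants when the covariance operator is known and up to logarithms when it is not. For example, let $\mathsf P(\sigma(X)\le t)\gtrsim t^\kappa$, and write the homoscedastic rate as $n^{-s/(2s+1)}$. With known covariance, this rate can be improved if and only if $\kappa<2s/(3s+1)$, and the length falls to $\sqrt{\log n/n}$ once $\kappa\le(2s-1)/(3s)$. Not knowing the covariance can cost a power of $n$. The optimal intervals use the quantile bound and an exhaustive search.

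**Key words and phrases:** heteroscedasticity, list decoding, minimax lower bound, scalar-on-function regression, second moment method, wild bootstrap

## 1 Introduction

Consider the functional linear regression model (FLRM)
$$Y=\langle\beta,X\rangle+\varepsilon,\qquad \mathsf E[\varepsilon|X]=0,\qquad \sigma^2(X)\equiv\mathsf E[\varepsilon^2|X],\tag{1.1}$$
where $X$ is a centered random element of a separable Hilbert space $\mathbb H$. Given $n$ independent copies of $(X,Y)$, we want an interval for $\mu(X_0)\equiv\langle\beta,X_0\rangle$ at an independent copy $X_0$ of $X$.

Intervals based on functional principal component regression were developed by Cardot et al. (2007) and Yeon et al. (2023). The paired bootstrap of Yeon et al. (2024) and the wild bootstrap (WB) of Yeon et al. (2025) extend them to heteroscedastic errors, with no model for $\sigma$ and no symmetry assumption. At truncation level $h_n$, these intervals have length of order $\sqrt{h_n/n}$, as in the homoscedastic case.

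Heteroscedasticity might allow shorter intervals, because some responses are more precise than others. However, the precise responses are not labelled. Skewed errors can also concentrate around a wrong regression surface and so imitate them. We quantify the resulting limit in the polynomial decay setting of Yeon et al. (2025, Section S1.4), with Gaussian regressors.

Section 2 states the results and compares them with earlier work. Sections 3 and 4 prove the upper and lower bounds, respectively.

## 2 Preliminaries and main results

The conditions appear in Section 2.1 and the theorems in Section 2.2. Section 2.3 translates them into explicit rates, and Section 2.4 discusses related results.

### 2.1 Technical assumptions

Let $\Gamma$ be the covariance operator of $X$, with ordered eigenpairs $(\gamma_j,\phi_j)$. Put $\|v\|_\Gamma\equiv\langle\Gamma v,v\rangle^{1/2}$ and $\Lambda\equiv\mathsf E[(X\varepsilon)^{\otimes2}]$. Fix $a>2$ and $b$ with $a+2<2b$, as in Yeon et al. (2025), and a constant $K\ge30$. Write
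$$\nu_j\equiv j^{1-a},\qquad s\equiv a/2+b-1,\qquad s_0\equiv a-3/2,$$
so that $s>2$ and $s>s_0>1/2$. Let $q:(0,1/10]\to[0,\infty]$ be nondecreasing. We impose the following conditions on (1.1).

(M1) $X$ is Gaussian, $\ker\Gamma=\{0\}$, and $\nu_j/K\le\gamma_j\le K\nu_j$ for all $j$;

(M2) $|\langle\beta,\phi_j\rangle|\le j^{-b}$ for all $j$, for some choice of eigenbasis;

(M3) $\mathsf E[\varepsilon^8]\le K$ and $\Lambda\succeq\Gamma/K$;

(Q) $\mathsf P(\sigma(X)\le q(p))\ge p$ for all $p\in(0,1/10]$.

Let $\mathcal P(q)$ be the class of these models. Let $\mathcal P_0(q)$ be the subclass with the known covariance $\Gamma_0\equiv\sum_j\nu_je_j^{\otimes2}$, where $\{e_j\}$ is a fixed orthonormal basis.

Condition (Q) says that a fraction $p$ of the responses have standard deviation at most $q(p)$. It is vacuous when $q\equiv\infty$.

The models in $\mathcal P_0(q)$ meet the distributional conditions for the WB in Yeon et al. (2025, Sections S1.2 and S1.4). Their eigengaps are of order $j^{-a}$, and Conditions (A0)-(A3) there are immediate. Conditions (C), with $\delta=2$, and (D) follow from (M3) and the Cauchy–Schwarz inequality. The bound $\Lambda\succeq\Gamma/K$ gives (S), and it gives (L) under (P3). The larger class $\mathcal P(q)$ has no eigengap requirement.

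### 2.2 Minimax lengths

Fix $\alpha\in(0,1/4]$. For a class $\mathcal P$, define
$$\ell_n(\mathcal P)\equiv\inf_I\sup_{\mathsf P\in\mathcal P}\mathsf E[\operatorname{length}(I)].$$
The infimum is over intervals $I$, computed from the sample and $X_0$, such that $\mathsf P(\mu(X_0)\in I)\ge1-\alpha$ for every $\mathsf P\in\mathcal P$. Lower bounds on $\ell_n$ therefore also apply when coverage is required conditionally on $X_0$. Set
$$r_n(q)\equiv\min\left\{n^{-s/(2s+1)},\ \inf_{0<p\le1/10}\left[\frac{q(p)+(np)^{-s}}{p}+\sqrt{\frac{\log(1/p)}{n}}\right]\right\}.\tag{2.1}$$
Define $\tilde r_n(q)$ in the same way, with $(np)^{-s}$ replaced by $(np)^{-s}+n^{-1/2}(np)^{-s_0}$.

In both theorems, the positive constants $c,C,n_0$ depend only on $a,b,K,\alpha$. In particular, $q$ may vary with $n$.

**Theorem 1** (Known covariance). *For every $q$ and every $n\ge n_0$,*
$$c\,r_n(q)\le\ell_n(\mathcal P_0(q))\le C\,r_n(q).$$

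**Theorem 2** (Unknown covariance). *For every $q$ and every $n\ge n_0$,*
$$c\,\tilde r_n(q)\le\ell_n(\mathcal P(q))\le C(\log n)^{2s+1}\,\tilde r_n(q).$$

To interpret (2.1), note that $q(p)$ is the noise level of the $np$ most precise responses, and $(np)^{-s}$ is the truncation bias after $np$ components. Both are magnified by $1/p$. The remaining term is the cost of choosing among about $1/p$ surfaces that fit equally many responses. The additional term in $\tilde r_n(q)$ comes from estimating the eigenfunctions.

### 2.3 Rate interpretation

**Corollary 1.** *Let $q(p)=c_qp^{1/\kappa}$ for fixed $c_q,\kappa>0$. Then*
$$\ell_n(\mathcal P_0(q))\asymp\begin{cases}n^{-s/(2s+1)},&\kappa\ge\dfrac{2s}{3s+1},\\[2mm] n^{-s(1-\kappa)/(1+\kappa s)},&\dfrac{2s-1}{3s}<\kappa<\dfrac{2s}{3s+1},\\[2mm] \sqrt{\log n/n},&\kappa\le\dfrac{2s-1}{3s}.\end{cases}$$
*Moreover, $\ell_n(\mathcal P(q))=n^{-\varrho+o(1)}$, where*
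$$\varrho\equiv\max\left\{\frac{s}{2s+1},\ \min\left\{\frac12,\ \frac{s(1-\kappa)}{1+\kappa s},\ \frac{(a-1)(1-\kappa)}{1+\kappa s_0}\right\}\right\}.$$

*Proof.* If $\kappa\ge1$, then $q(p)/p\ge c_q$, so the first entry of (2.1) is eventually the minimum. Let $\kappa<1$. Any $p$ that improves on that entry lies between two negative powers of $n$, so $\log(1/p)\asymp\log n$. The term $q(p)/p$ increases in $p$. It balances the decreasing term $(np)^{-s}/p$ at $p\asymp n^{-\kappa s/(1+\kappa s)}$. It balances $n^{-1/2}(np)^{-s_0}/p$ at $p\asymp n^{-\kappa(a-1)/(1+\kappa s_0)}$. Substitution gives both claims. □

When $s>3$, Condition (P3) of Yeon et al. (2025) permits $n\asymp h_n^v$ with $v$ arbitrarily close to $2s+1$. The WB intervals, which are asymptotically valid at each fixed model, then have length exponents arbitrarily close to $s/(2s+1)$. Corollary 1 says exactly when a uniformly valid interval can exceed this exponent, and by how much.

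For example, if $\kappa\ge2/3$, no improvement is possible for any $a,b$. This is so even though $\kappa<2$ forces $\mathsf E[\sigma(X)^{-2}]=\infty$.

For $a=2.5$ and $b=3$, the homoscedastic exponent is $13/30$. With unknown covariance, it can be exceeded exactly when $\kappa<16/29$, and the exponent is $1/2$ exactly when $\kappa\le1/2$. At $\kappa=0.56$, the optimal length is of order $\sqrt{\log n/n}$ with known covariance and $n^{-13/30+o(1)}$ without it.

The results have limits. The intervals of Section 3 depend on $q,a,b,K$ and require an exponential search. The lower bounds use asymmetric errors and irregular variance functions, and we do not claim them for symmetric errors or smooth $\sigma$. The logarithmic gap in Theorem 2 remains open.

### 2.4 Technical differences from earlier work

Minimax theory for prediction in FLRMs, as in Cai and Hall (2006) and Cai and Yuan (2012), concerns errors of constant variance. At a random curve it yields the rate $n^{-s/(2s+1)}$, which corresponds to $q\equiv\infty$.

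Gains from unknown, unequal variances are known in finite dimensions. Pensia et al. (2022) treat symmetric unimodal errors. Compton and Valiant (2024) treat Gaussian errors in mean estimation, and Compton and Schramm (2026) treat them in regression. Baby et al. (2023) assume Gaussian errors with $\sigma(X)=|\langle f,X\rangle|$. In these heteroscedastic models, every error law peaks at zero. Model (1.1) constrains only its mean.

The closest techniques come from list-decodable regression (Karmalkar et al., 2019, Diakonikolas et al., 2021). There, a fraction $p$ of the data follow a Gaussian linear model with noise level $t$, and the rest are arbitrary. Diakonikolas et al. (2021) show that the optimal error of a short list is $t/p$ up to logarithms, using $O(d/p^3)$ observations in dimension $d$. The term $q(p)/p$ in (2.1) is the analogue of that result. We borrow their idea of screening candidates and then packing them, and their use of a diffuse background in the lower bound. Selecting from a list with further data goes back at least to Charikar et al. (2017).

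Our problem differs in that the precise responses may be selected by $X$, every response must have the correct conditional mean, and the dimension is infinite. The main new step, Proposition 3, shows that the truncation bias is also magnified by $1/p$, even for exact responses. We know of no earlier version of this bound or of the rates in Theorems 1-2.

## 3 Technical details for the upper bounds

Section 3.1 builds an estimator from a finite set of candidate slopes. Section 3.2 constructs the candidates, and Section 3.3 combines the results.

From now on, $c$ and $C$ denote constants as in the theorems, $n$ is large, and all asymptotic statements are uniform in $q$ and in the model. We split the sample into three blocks of size $m\equiv\lfloor n/3\rfloor$. For a given block, put $\|v\|_m^2\equiv m^{-1}\sum_i\langle v,X_i\rangle^2$. For fixed $v$, chi-square tail bounds give
$$\mathsf P\big(\|v\|_\Gamma/2\le\|v\|_m\le2\|v\|_\Gamma\big)\ge1-2e^{-cm}.\tag{3.1}$$
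For $\tau>0$, write $\pi_\tau(v)\equiv\mathsf P(|Y-\langle v,X\rangle|\le\tau)$.

### 3.1 Screening and selection

The first lemma uses the Fourier argument behind the concentration inequality of Esseen (1966).

**Lemma 1.** *Let $X$ be centered Gaussian. If $v_1,\dots,v_M$ satisfy $\pi_\tau(v_l)\ge p$ and $\|v_l-v_{l'}\|_\Gamma\ge9\tau/p$ for $l\ne l'$, then $M\le4/p^2$.*

*Proof.* Put $\chi(\omega)\equiv M^{-1}\sum_l\exp(-\iota\omega\langle v_l,X\rangle/\tau)$, where $\iota^2=-1$. By Gaussianity,
$$\mathsf E|\chi(\omega)|^2\le M^{-1}+\exp\{-81\omega^2/(2p^2)\}.$$
The function $F(x)\equiv\int_{-1}^1(1-|\omega|)e^{\iota\omega x}d\omega=\{\sin(x/2)/(x/2)\}^2$ is nonnegative and exceeds $0.9$ on $[-1,1]$. Hence
$$0.9p\le\frac1M\sum_l\mathsf E\,F\Big(\frac{Y-\langle v_l,X\rangle}{\tau}\Big)\le\int_{-1}^1(1-|\omega|)\,\mathsf E|\chi(\omega)|\,d\omega\le M^{-1/2}+\frac{2\sqrt\pi}{9}p.$$
Since $2\sqrt\pi/9<0.4$, we obtain $M^{-1/2}\ge p/2$. □

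**Lemma 2.** *Suppose (M1) and (M3). Let $\mathcal L\subset\mathbb H$ be a fixed finite set with $\log|\mathcal L|\le\sqrt m$, and let $\hat v$ minimize the residual sum of squares over $\mathcal L$ on the third block. Then*
$$\|\hat v-\beta\|_\Gamma=O_{\mathsf P}\Big(\min_{v\in\mathcal L}\|v-\beta\|_\Gamma+\sqrt{\log(2|\mathcal L|)/n}\Big).$$

*Proof.* Let $x\equiv\|\hat v-\beta\|_\Gamma$, and let $y\le x$ be the displayed minimum. Put $g_{iv}\equiv\langle v-\beta,X_i\rangle/\|v-\beta\|_\Gamma$, with $0/0=0$, and $R\equiv\max_{v\in\mathcal L}|m^{-1}\sum_i\varepsilon_ig_{iv}|$. By the definition of $\hat v$ and (3.1), with probability tending to one, $x^2/4\le4y^2+4Rx$. Thus $x\le4y+16R$.

Symmetrization, the maximal inequality for Rademacher sums and the Cauchy–Schwarz inequality give
$$\mathsf E[R]\le Cm^{-1}\sqrt{\log(2|\mathcal L|)}\;\mathsf E\Big[\Big(\sum_i\varepsilon_i^4\Big)^{1/4}\max_{v\in\mathcal L}\Big(\sum_ig_{iv}^4\Big)^{1/4}\Big].$$
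The first factor in the expectation has $L^2$ norm at most $Cm^{1/4}$. The $\ell_4$ norm is 1-Lipschitz, so Gaussian concentration bounds the $L^2$ norm of the second factor by $C\{m^{1/4}+\sqrt{\log(2|\mathcal L|)}\}\le Cm^{1/4}$. □

**Proposition 1.** *There is a constant $c_0>0$ with the following property. Suppose (M1) and (M3), and let $p\le1/10$ satisfy $np\ge n^{1/(s+1)}$. Let $\mathcal N$ be a fixed set with $\log|\mathcal N|\le c_0np$ that contains some $v^\circ$ with*
$$\|v^\circ-\beta\|_\Gamma\le\tau,\qquad\pi_\tau(v^\circ)\ge p/4.\tag{3.2}$$
*Then an estimator $\hat v$, computed from $\mathcal N,p,\tau$ and the last two blocks, satisfies*
$$\|\hat v-\beta\|_\Gamma=O_{\mathsf P}\big(\tau/p+\sqrt{\log(1/p)/n}\big).$$

*Proof.* Retain $v\in\mathcal N$ if at least $mp/8$ of its residuals on the second block lie in $[-\tau,\tau]$. By Chernoff's bounds, $v^\circ$ is discarded with probability at most $e^{-mp/32}$. A given $v$ with $\pi_\tau(v)<p/16$ is retained with probability at most $e^{-mp/48}$.

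For small $c_0$, the following therefore hold with probability tending to one:

- $v^\circ$ is retained;
- every retained $v$ has $\pi_\tau(v)\ge p/16$;
- the norm comparison in (3.1) holds on the second block for all differences of elements of $\mathcal N$.

Let $\mathcal L$ be a maximal subset of the retained elements whose pairwise $\|\cdot\|_m$-distances are at least $288\tau/p$. On the event above, Lemma 1 with $p/16$ in place of $p$ gives $|\mathcal L|\le1024/p^2$. By maximality, some element of $\mathcal L$ is within $\|\cdot\|_\Gamma$-distance $576\tau/p$ of $v^\circ$. Now apply Lemma 2 conditionally on the second block. □

### 3.2 Candidate slopes

For known covariance we use randomized rounding, as in Maurey's empirical method.

**Lemma 3.** *Let $X$ be Gaussian with covariance $\Gamma_0$, and let $h\ge1$ be an integer. There is a set $\mathcal N_h$ with $\log|\mathcal N_h|\le Ch$ that has the following property. For every $\beta$ satisfying (M2) and every event $B$ with $\mathsf P(B)\ge e^{-h}$, some $v\in\mathcal N_h$ satisfies*
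$$\|v-\beta\|_\Gamma\le8h^{-s},\qquad\mathsf P\big(|\langle v-\beta,X\rangle|\le8h^{-s}\,\big|\,B\big)\ge1/2.$$

*Proof.* Put $\eta\equiv h^{-s-1/2}$. Let $\mathcal N_h$ consist of the elements $\sum_j\eta k_j\nu_j^{-1/2}e_j$ with integers $k_j$ such that
$$|k_j|\le(h/j)^{s+1/2}+1\ \ (j\le h),\qquad|k_j|\le1\ \ (j>h),\qquad\sum_{j>h}|k_j|\log(ej/h)\le8h.$$
The first $h$ coordinates admit at most $\prod_{j\le h}5(h/j)^{s+1/2}\le(5e^{s+1/2})^h$ choices. Weighting each tail by $\exp\{-2\sum_{j>h}|k_j|\log(ej/h)\}$ shows that the number of tails is at most
$$e^{16h}\prod_{j>h}\{1+2h^2/(ej)^2\}\le e^{17h}.$$

Write $\langle\beta,X\rangle=\sum_j\theta_j\xi_j$, where the $\xi_j$ are the standardized scores and $|\theta_j|\le j^{-s-1/2}$. Round each $\theta_j/\eta$ to an adjacent integer $k_j$, independently and without bias. Then $w_j\equiv\operatorname{var}(k_j)\le1$. For $j>h$ we also have $w_j\le\mathsf E|k_j|\le(h/j)^2$. Hence
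$$\sum_jw_j\le2h,\qquad\mathsf E\sum_{j>h}|k_j|\log(ej/h)\le2h.$$

The variable $W\equiv\sum_jw_j\xi_j^2$ has $\log\mathsf E[e^{W/4}]\le h$. Jensen's inequality therefore gives
$$\mathsf E[W|B]\le4\{h+\log(1/\mathsf P(B))\}\le8h.$$
Averaged over the rounding, $\|v-\beta\|_\Gamma^2$ is thus at most $2h^{-2s}$, and $\mathsf E[\langle v-\beta,X\rangle^2|B]$ is at most $8h^{-2s}$. By Markov's inequality, some rounding keeps these two quantities and the weighted tail sum within four times their bounds. That rounding belongs to $\mathcal N_h$, and Chebyshev's inequality given $B$ completes the proof. □

For unknown covariance, let $\hat\Gamma\equiv m^{-1}\sum_iX_i^{\otimes2}$ on the first block. Let $\hat\gamma_j$ be its eigenvalues and $\hat\Pi_h$ the projection onto its first $h$ eigenfunctions.

**Lemma 4.** *Under (M1)-(M2), if $1\le h=o(n)$, then*
$$\|\beta-\hat\Pi_h\beta\|_\Gamma=O_{\mathsf P}(h^{-s}+n^{-1/2}h^{-s_0}).$$

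*Proof.* Put $B\equiv\Gamma+\gamma_hI$ and $\Pi^\perp\equiv I-\hat\Pi_h$. By (M1), $\operatorname{tr}(B^{-1}\Gamma)\le Ch$. Hucker and Wahl (2022, Lemma 5) show that, for Gaussian $X$ with $\operatorname{tr}(B^{-1}\Gamma)\le cm$, the operator norm of $B^{-1/2}(\hat\Gamma-\Gamma)B^{-1/2}$ is at most $1/2$ with probability at least $1-e^{-cm}$.

On this event, $B\preceq2\hat\Gamma+2\gamma_hI$ and $\hat\gamma_{h+1}\le2\gamma_h$. Therefore $\|B^{1/2}\Pi^\perp\|_\infty\le\sqrt{6\gamma_h}$. If $\gamma_j\ge4\gamma_h$, the identity $(\gamma_jI-\hat\Gamma)\Pi^\perp\phi_j=\Pi^\perp(\Gamma-\hat\Gamma)\phi_j$ yields
$$\|\Pi^\perp\phi_j\|\le2\gamma_j^{-1}\sqrt{6\gamma_h}\,\|B^{-1/2}(\hat\Gamma-\Gamma)\phi_j\|.$$
The last norm has second moment at most $C\gamma_jh/n$. Since $\sum_jj^{-b}\gamma_j^{-1/2}\le C$, these indices contribute $O_{\mathsf P}(\sqrt{\gamma_hh/n})$ to $\|\Pi^\perp\beta\|$. The other indices satisfy $j\ge ch$ and contribute at most $Ch^{1/2-b}$. Finally, $\|\Pi^\perp\beta\|_\Gamma\le\sqrt{6\gamma_h}\,\|\Pi^\perp\beta\|$. □

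### 3.3 Attainment of the rates

*Proof of the upper bounds in Theorems 1-2.* Given the sample, $\langle\hat v-\beta,X_0\rangle$ is centered normal with standard deviation $\|\hat v-\beta\|_\Gamma$. It therefore suffices to estimate $\beta$ in this norm at the stated rate, in probability. An interval centered at $\langle\hat v,X_0\rangle$, whose radius is a large multiple of the rate, then has the required coverage.

Suppose first that the first entry of the minimum defining the rate attains it. Take $h\equiv\lceil n^{1/(2s+1)}\rceil$. For Theorem 1, estimate $\theta_j$ by $n^{-1}\sum_iY_i\xi_{ij}$ when $j\le h$, and by zero otherwise. The mean squared error is at most $C(h/n+h^{-2s})$.

For Theorem 2, let $\hat{\mathcal N}_h$ be an $n^{-2}$-net of the ball of radius 2 in the range of $\hat\Pi_h$, with $\log|\hat{\mathcal N}_h|\le Ch\log n$. This ball contains $\hat\Pi_h\beta$. Lemmas 2 and 4 give the error $O_{\mathsf P}(h^{-s}+\sqrt{h\log n/n})$.

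In the remaining case, choose $p$ at which the bracket is at most twice its infimum. Then $(np)^{-s}/p\le1$, that is, $np\ge n^{1/(s+1)}$. By (Q) and Chebyshev's inequality given $X$, the event $B\equiv\{|\varepsilon|\le2q(p)\}$ has probability at least $3p/4$.

For Theorem 1, take $h\equiv\lfloor cnp\rfloor$ with $c$ small. Lemma 3 verifies (3.2) for $\mathcal N_h$ with $\tau\equiv2q(p)+8h^{-s}$, and Proposition 1 gives the result.

For Theorem 2, take $h\equiv\lfloor np/(\log n)^2\rfloor$, so that $\log|\hat{\mathcal N}_h|=o(np)$. By Lemma 4, with probability at least $1-\alpha/2$, some $v^\circ\in\hat{\mathcal N}_h$ satisfies
$$\|v^\circ-\beta\|_\Gamma\le w\equiv C(h^{-s}+n^{-1/2}h^{-s_0}+n^{-2}).$$
Given the first block, $|\langle v^\circ-\beta,X\rangle|$ then exceeds $2w\sqrt{\log n}$ with probability at most $n^{-2}\le p/2$. Hence (3.2) holds with $\tau\equiv2q(p)+2w\sqrt{\log n}$. Since $\tau/p\le C(\log n)^{2s+1}\tilde r_n(q)$, Proposition 1, applied given the first block, completes the proof. □

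## 4 Technical details for the lower bounds

Section 4.1 reduces the problem to a finite-dimensional experiment. Sections 4.2 and 4.3 give two ways of making exact responses uninformative, and Section 4.4 assembles the proof.

Let $r$ denote $r_n(q)$ for Theorem 1 and $\tilde r_n(q)$ for Theorem 2. In both cases,
$$n^{-1/2}\le r\le n^{-s/(2s+1)}.\tag{4.1}$$
Define $p_1,p_2,p_3$ by
$$p_1\equiv\min\{1/10,e^{-nr^2/16}\},\qquad(np_2)^{-s}=p_2r/4,\qquad n^{-1/2}(np_3)^{-s_0}=p_3r/4,$$
except that $p_3\equiv0$ for Theorem 1. Let $p_*$ be their maximum. If $p_*<p\le1/10$, each term of the bracket other than $q(p)/p$ is at most $r/4$, so $q(p)\ge pr/4$. Condition (Q) therefore follows from
$$\mathsf P(\sigma(X)=0)\ge p_*,\qquad\mathsf P(\sigma(X)\le pr/4)\ge p\quad\text{for all }p\le1/10.\tag{4.2}$$

### 4.1 A reduced experiment

Let $\xi\sim\mathsf N(0,I_N)$ and $\theta\in\mathbb R^N$, and let $|\cdot|$ be the Euclidean norm. Given $\xi$, draw a response $Y'$ from
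$$\tfrac14\mathsf N(d_\theta,1)+\tfrac14\mathrm{Unif}[-D,D]+\tfrac12G_\theta(\cdot|\xi),\qquad d_\theta\equiv4\theta^\top\xi-2\int y\,G_\theta(dy|\xi).\tag{4.3}$$
Its conditional mean is $\theta^\top\xi$. The kernels $G_\theta$ chosen below will satisfy
$$4|\theta|\le D\le r/40,\qquad\mathsf E\,G_\theta(\{\theta^\top\xi\}|\xi)\ge2p_*,\qquad\mathsf E\int y^8G_\theta(dy|\xi)\le Cr^8.\tag{4.4}$$

In (4.3), the precision of a response is a latent variable. The next lemma makes it a function of $X$ by tying it to one distant score whose index is unknown. Robins and Ritov (1997) use unlearnable nuisance functions in a similar way.

**Lemma 5.** *Let $X$ be centered Gaussian with $\ker\Gamma=\{0\}$, and suppose that each $e_J$, $J>N$, is an eigenfunction of $\Gamma$. Let $\xi\sim\mathsf N(0,I_N)$ be a function of the first $N$ coordinates of $X$. Let $P^\circ$ be the law of $(X,\varepsilon)$, where $\varepsilon\equiv Y'-\theta^\top\xi$ and $Y'$ follows (4.3) given $X$.*

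*Under (4.4), there are laws $P^J$, $J>N$, with the same $X$-marginal that satisfy $\mathsf E[\varepsilon|X]=0$, (M3) and (Q). Moreover, as $J_0\to\infty$ with $n$ fixed,*
$$J_0^{-1}\sum_{J=N+1}^{N+J_0}(P^J)^{\otimes n}\to(P^\circ)^{\otimes n}\quad\text{in total variation}.$$

*Proof.* Under $P^\circ$, define a label $Z$ as follows.

- Set $Z=0$ if $Y'$ comes from the third component of (4.3) and $\varepsilon=0$.
- Set $Z=2^k$, $k\in\mathbb Z$, if $Y'$ comes from the second component, $\max\{|\theta^\top\xi|,|\varepsilon|\}\le D/2$, and $2^{k-1}<|\varepsilon|\le2^k$.
- Set $Z=\infty$ otherwise.

Given $\xi$ and a finite label, $\varepsilon$ is symmetric and $|\varepsilon|\le Z$. Since $\mathsf E[\varepsilon|\xi]=0$, it follows that $\mathsf E[\varepsilon|\xi,Z=\infty]=0$ as well. The first component ensures that $\mathsf P(Z=\infty|\xi)\ge1/4$ and $\mathsf E[\varepsilon^2|\xi,Z=\infty]\ge1/4$.

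By (4.4), $\mathsf P(Z=0)\ge p_*$ and $\mathsf P(|\theta^\top\xi|\le D/2)\ge4/5$. For $p\le1/10$, the event $|\varepsilon|\le5Dp$ in the second component gives
$$\mathsf P(Z\le pr/4)\ge\mathsf P(Z\le10Dp)\ge\tfrac14\cdot\tfrac45\cdot5p=p.$$

Let $\xi_J$ be the standardized score along $e_J$, and put $U_J\equiv2\Phi(|\xi_J|)-1$, where $\Phi$ is the standard normal distribution function. To define $P^J$, set $Z$ equal to the $U_J$-quantile of its conditional law given $\xi$. Then draw $\varepsilon$ from its conditional law given $(\xi,Z)$. This preserves the joint law of $Z$, $\varepsilon$ and the first $N$ coordinates.

Now $Z$ is a function of $X$. Hence $\mathsf E[\varepsilon|X]=0$ and $\sigma(X)\le Z$, which gives (4.2). Also $\sigma^2(X)\ge\frac14\mathbb I(U_J>3/4)$. The event $U_J>3/4$ is an upper tail of $|\xi_J|$ with probability $1/4$, so $\Lambda\succeq\Gamma/16$. Finally, $\mathsf E[\varepsilon^8]=105/4+o(1)\le K$.

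For the last assertion, condition on the errors and the first $N$ coordinates of all $n$ observations. Under $P^J$, the vector $(\xi_{iJ})_{i\le n}$ has a conditional density $g$ with respect to $\mathsf N(0,I_n)$, because the labels take countably many values. This density does not depend on $J$, and the other distant scores remain independent standard normal. The likelihood ratio of the mixture is therefore $J_0^{-1}\sum_Jg((\xi_{iJ})_{i\le n})$. Under $(P^\circ)^{\otimes n}$, its summands are conditionally independent and identically distributed with mean one. The $L^1$ law of large numbers and dominated convergence finish the proof. □

In the *reduced experiment*, $\theta$ is drawn from a prior. We observe $n$ copies of $(\xi,Y')$ and an independent $\xi_0\sim\mathsf N(0,I_N)$. Let $S(u)$ be the supremum of $\mathsf P(|\hat\theta-\theta|<u)$ over possibly randomized estimators based on the $n$ pairs. Part (b) below is a localized second moment bound; see Banks et al. (2018) for related uses of second moments in estimation.

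**Lemma 6.**

*(a) Every possibly randomized statistic $T$ of the reduced experiment satisfies*
$$\mathsf P(|T-\theta^\top\xi_0|\le u/200)^2\le S(u)+0.01.$$

*(b) Suppose that, given $\theta$, the law of the $n$ pairs restricted to an event $\Omega$ has density $L_\theta$ with respect to a probability measure $P_\star$. Then every estimator satisfies*
$$\mathsf P(|\hat\theta-\theta|<u,\ \Omega)^2\le\mathsf E\big[\mathbb I(|\theta-\theta'|<2u)\,\mathsf E_\star[L_\theta L_{\theta'}]\big],$$
*where $\theta,\theta'$ are independent draws from the prior. The same holds when the pairs are augmented by further observations.*

*Proof.* For (a), draw $\theta''$ from the posterior given the $n$ pairs. By Jensen's inequality, the left side is at most the probability that $T$ is within $u/200$ of both $\theta^\top\xi_0$ and $\theta''^\top\xi_0$. On that event, $|(\theta-\theta'')^\top\xi_0|\le u/100$. Since $\xi_0$ is independent of $(\theta,\theta'')$, this has probability at most $\mathsf P(|\theta-\theta''|<u)+0.01$. Finally, $\theta''$ is a randomized estimator.

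For (b), the probability on the left equals $\mathsf E_\star\int L_\theta\,\mathbb I(|\hat\theta-\theta|<u)$, where the integral is over the prior. Apply the Cauchy–Schwarz inequality under $P_\star$, and then the triangle inequality. □

When applying (b), we also reveal which component of (4.3) produced each response. This can only increase $S(u)$.

### 4.2 Competing regression surfaces

The first construction places equally many responses on each of several surfaces.

**Proposition 2.** *Suppose $p_*=p_1$. There are kernels and a prior that satisfy (4.4) and $|\theta_j|\le j^{-s-1/2}$ for all $j$, and for which $S(cr)\le1/2$.*

*Proof.* Put $M\equiv\lfloor1/(2p_1)\rfloor$. Since $p_1\ge p_2\ge1/n$, we have $5\le M\le n$. The definition of $p_1$ also gives $nr^2\le32\log M$. Set $N\equiv\lceil8\log M\rceil$, $D\equiv r/40$ and $A\equiv\epsilon r$, for a small constant $\epsilon\le1/160$.

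The Varshamov–Gilbert bound provides at least $e^{N/8}$ points of $\{0,1\}^N$ with pairwise Hamming distances at least $N/4$ (Massart, 2007, Lemma 4.7). We can therefore choose $\theta^{(1)},\dots,\theta^{(M)}\in\{0,A/\sqrt N\}^N$ with pairwise distances at least $A/2$. Give them the uniform prior. The coordinate bounds follow from (4.1), because $N=O(\log n)$.

For every $\theta$, let $G_\theta(\cdot|\xi)$ be uniform on the $M$ values $\theta^{(l)\top}\xi$. Then (4.4) holds. Only the first component of (4.3) depends on $\theta$, and $d_\theta$ is centered normal with standard deviation at most $6A$. Let $P_\star$ be the law obtained by replacing $d_\theta$ with zero. Then
$$\mathsf E_\star[L_\theta^2]=\big(\tfrac34+\tfrac14\mathsf E[e^{d_\theta^2}]\big)^n\le e^{CnA^2}.$$
Lemma 6(b) gives $S(A/4)^2\le M^{-1+32C\epsilon^2}$. As $M\ge5$, this is at most $1/4$ for small $\epsilon$. □

### 4.3 Exact responses in a uniform background

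Let $\rho\in(0,1)$ and $t\equiv\rho D$, and regard $[-D,D)$ as a circle. Define $G_\theta(\cdot|\xi)$ as the law of the following point:

> Draw a uniform point on the circle. If it lies within distance $t$ of $\theta^\top\xi$ modulo $2D$, move it to that location.

The resulting atom of mass $\rho$ is offset by an empty arc around it, so the perturbation is very small at low frequencies. Cancellation of low-order moments serves a related purpose in Diakonikolas et al. (2017). The next result shows that the atom cannot be located if the prior is sufficiently spread out at each scale above $t$.

**Proposition 3.** *There is an absolute constant $C_1\ge2$ with the following property. Let $h_0$ be a positive integer and $h=2^ih_0$ for an integer $i\ge0$. Suppose that positive numbers $u_k$, for $k=h_0,2h_0,4h_0,\dots,h$, satisfy $u_{2k}\le u_k/\sqrt2$ and*
$$\mathsf P(|\theta-\theta'|\le xu_k)\le(x/e)^k,\qquad0<x\le1,\tag{4.5}$$
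*for independent draws $\theta,\theta'$ from the prior. Suppose also that*
$$t\le u_h,\qquad t\le A\le1/C_1,\qquad C_1n\rho\le h,\qquad C_1nA^2\le h_0.\tag{4.6}$$
*Then*
$$S(u_{h_0}/2)\le\mathsf P(|\theta|>A)+e^{-n\rho/6}+3e^{-h_0/4}.$$

*Proof.* We first spread each moved point uniformly over an arc of half-length $\eta<t$ around its destination, leaving $d_\theta$ unchanged. All bounds will be free of $\eta$.

Let $P_\star$ correspond to $d_\theta=0$ and a uniform third component. Write the density of one observation as $f_\theta=f^0_\theta+f^1_\theta$, where $f^1_\theta$ accounts for the moved points. On the third component, $f^0_\theta$ is the indicator of the complement of the arc of half-length $t$. There, $f^1_\theta$ is $t/\eta$ times the indicator of the arc of half-length $\eta$.

Let $\Omega$ be the event that $|\theta|\le A$ and at most $n\rho$ points are moved. The number moved is binomial with mean $n\rho/2$. Hence $\mathsf P(\Omega^c)\le\mathsf P(|\theta|>A)+e^{-n\rho/6}$. For any $z\in(0,1]$, the densities restricted to $\Omega$ satisfy
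$$\mathsf E_\star[L_\theta L_{\theta'}]\le z^{-n\rho}\big\{\mathsf E_\star[(f^0_\theta+zf^1_\theta)f_{\theta'}]\big\}^n=z^{-n\rho}\big\{\tfrac14\mathsf E[e^{d_\theta d_{\theta'}}]+\tfrac14+\tfrac12E_3\big\}^n,$$
where $E_3$ is the expectation given the third component.

We may assume $|\theta|,|\theta'|\le A$. The mean of $G_\theta$ is at most $2t$ in absolute value, so $|d_\theta|\le4|\theta^\top\xi|+4A$. It follows that $\mathsf E[e^{d_\theta d_{\theta'}}]\le1+CA^2$.

To bound $E_3$, put $\Delta\equiv|\theta-\theta'|$. Let $w$ be an even function on the circle with normalized Fourier coefficients $w_l$. For a uniform $Y'$ independent of $\xi$,
$$\mathsf E[w(Y'-\theta^\top\xi)\,w(Y'-\theta'^\top\xi)]=\sum_{l\in\mathbb Z}w_l^2\exp\{-\pi^2l^2\Delta^2/(2D^2)\}.\tag{4.7}$$

If $\Delta\ge t$, take $z=1$ and $w=1-\mathbb I_{[-t,t]}+(t/\eta)\mathbb I_{[-\eta,\eta]}$. Then $w_0=1$. With $\operatorname{sinc}x\equiv(\sin x)/x$, we have for $l\ne0$
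$$|w_l|=\rho\,|\operatorname{sinc}(\pi l\eta/D)-\operatorname{sinc}(\pi l\rho)|\le2l^2\rho^3.$$
Since $\sum_ll^4e^{-\pi^2l^2x^2/2}\le Cx^{-5}$ for all $x>0$, (4.7) gives $E_3\le1+C\rho(t/\Delta)^5$.

If $0<\Delta<t$, take $z=\Delta/t$. Given the third component, $f^0_\theta f_{\theta'}$ has expectation at most 1, and $f^1_\theta f^0_{\theta'}$ has expectation at most $\rho$. The Fourier coefficients of $(t/\eta)\mathbb I_{[-\eta,\eta]}$ are bounded by $\rho$. By (4.7), $f^1_\theta f^1_{\theta'}$ therefore has expectation at most $\rho^2(1+D/\Delta)$. Thus $E_3\le1+3\rho$.

In both cases, with an absolute constant $C$,
$$\mathsf E_\star[L_\theta L_{\theta'}]\le\max\{1,t/\Delta\}^{n\rho}\exp\big[CnA^2+Cn\rho\min\{1,t/\Delta\}^5\big].\tag{4.8}$$

We integrate (4.8) over $\Delta\le u_{h_0}$. On a shell $u_{2k}<\Delta\le u_k$ with $k\le h/2$, we have $t/\Delta\le u_h/u_{2k}\le\sqrt{2k/h}\le1$. By (4.6), the exponent in (4.8) is at most $3Ck/C_1$, which is at most $k/2$ for large $C_1$. By (4.5), the shell contributes at most $e^{-k/2}$.

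On the set $\Delta\le u_h$, the exponent is at most $h/2$. Integration by parts and (4.5) give
$$\mathsf E\big[(u_h/\Delta)^{n\rho}\,\mathbb I(\Delta\le u_h)\big]\le e^{-h}\frac{h}{h-n\rho}\le2e^{-h}.$$
The whole integral is therefore at most $2\sum_{k\ge h_0}e^{-k/2}\le6e^{-h_0/2}$. Lemma 6(b) proves the claim for every $\eta>0$.

As $\eta\to0$, the joint law of $\theta$ and the data converges weakly to the original one. If $\hat\theta$ is a continuous function of the data and of an auxiliary uniform variable, the event $|\hat\theta-\theta|<u_{h_0}/2$ is open. The bound then passes to the limit by the portmanteau theorem. By the theorems of Lusin and Tietze, every estimator agrees with a continuous one outside an event of arbitrarily small probability under the limit law. This proves the claim in general. □

### 4.4 Optimality of the rates

*Proof of the lower bounds in Theorems 1-2.* We construct a prior on models that satisfy (M1)-(M2) and whose errors have the form $P^\circ$ of Lemma 5. Under this prior, every statistic $T$ of the sample and $X_0$ will satisfy
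$$\mathsf P(|T-\mu(X_0)|\le cr)\le0.73.\tag{4.9}$$

This suffices. By Lemma 5 and dominated convergence, there is then a prior supported on the model class under which the same probability is at most $0.74$. Let $T$ be the midpoint of an interval with coverage at least $3/4$. That interval has length above $2cr$ with probability at least $0.01$. Its expected length is therefore at least $0.02cr$ under some model in the class.

*Case 1: $p_*=p_1$.* Take $\Gamma=\Gamma_0$ and $\beta=\sum_j\nu_j^{-1/2}\theta_je_j$, with the prior of Proposition 2. Condition (M2) is equivalent to $|\theta_j|\le j^{-s-1/2}$. Lemma 6(a) gives (4.9), since $\sqrt{0.51}<0.73$.

In the other two cases we use the kernel of Section 4.3, with
$$\rho\equiv3p_*,\qquad D\equiv c_1r,\qquad h_0\equiv\lceil(C_2/r)^{1/s}\rceil,\qquad A\equiv2h_0^{-s}.$$
The constants $c_1$ and $C_2$ are chosen below. Let $h$ be the smallest number of the form $2^ih_0$ that is at least $C_1n\rho$, and put $N\equiv3h$.

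By (4.1), $p_2\to0$, $p_3\to0$ and $h_0\to\infty$. Also $h_0/(np_2)=O(p_2^{1/s})\to0$. Hence $n\rho\to\infty$ and $h\le6C_1np_*=o(n)$.

For even $j\in(h_0,N]$, let the $\theta_j$ be independent and uniform on $[-2^{-b}j^{-s-1/2},2^{-b}j^{-s-1/2}]$. Together these coordinates have norm at most $A/2$. Coordinates not otherwise specified are zero.

We will use one volume bound. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So if $k$ coordinates of $\theta$ are independent with densities at most $B$, then
$$\mathsf P(|\theta-\theta'|\le y)\le\big(By\sqrt{2\pi e/k}\big)^k.\tag{4.10}$$

*Case 2: $p_*=p_2$.* Again take $\Gamma=\Gamma_0$ and $\beta=\sum_j\nu_j^{-1/2}\theta_je_j$. Apply (4.10) to the $k$ even coordinates in $(k,3k]$. This gives (4.5) with $u_k\equiv c_2k^{-s}$, where $c_2$ depends only on $a,b$. The definition of $p_2$ yields
$$u_h\ge c_2(6C_1)^{-s}p_*r/4.\tag{4.11}$$

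Since $t=3c_1p_*r$, a small $c_1\le1/40$ ensures $t\le u_h$. Next, $A\le2r/C_2$, and (4.1) gives $nr^2\le r^{-1/s}$. A large $C_2$ therefore ensures $4A\le D$ and $C_1nA^2\le h_0$. Finally, $t=o(r)$ and $A\asymp r\to0$. Thus (4.6) holds.

Condition (4.4) also holds, because $\mathsf E\,G_\theta(\{\theta^\top\xi\}|\xi)\ge\rho\,\mathsf P(|\theta^\top\xi|<D)\ge2p_*$. Proposition 3 gives $S(u_{h_0}/2)\to0$, and $u_{h_0}\ge cr$. Lemma 6(a) proves (4.9). This completes Theorem 1.

*Case 3: $p_*=p_3$.* We now also perturb the first eigenfunction. Let $\zeta_j\sim\mathsf N(0,1/(9n))$ independently for odd $j\in(h_0,N]$, and let $\zeta_j=0$ otherwise. For these odd $j$, set
$$\theta_j\equiv\frac{\nu_j\zeta_j}{2(1-\nu_j)}.$$
Then $\mathsf E|\zeta|^2\le N/(9n)\to0$. The odd part of $\theta$ has expected squared norm $O(n^{-1}h_0^{-2s_0})=o(r^2)$. Hence the event $\mathcal G\equiv\{|\zeta|\le1/10,\ |\theta|\le A\}$ has probability tending to one.

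On $\mathcal G$, with independent standard normal $\xi_1,\xi_2,\dots$, define
$$X\equiv Ve_1+\sum_{j\ge2}\nu_j^{1/2}\xi_je_j,\qquad V\equiv\zeta^\top\xi+\varsigma\xi_1,\qquad\varsigma^2\equiv1-\sum_{j>h_0}\frac{\zeta_j^2}{1-\nu_j},$$
and
$$\psi\equiv e_1+\sum_{j>h_0}\frac{\nu_j^{1/2}\zeta_j}{1-\nu_j}e_j,\qquad\beta\equiv\frac{\psi}{2}+\sum_{j\text{ even}}\nu_j^{-1/2}\theta_je_j.$$
Then $\langle\beta,X\rangle=V/2+\theta^\top\xi$. We set $Y\equiv V/2+Y'$ and use the prior conditioned on $\mathcal G$.

We first check (M1)-(M2). The map $(\xi_1,\xi_2,\dots)\mapsto(V,\xi_2,\dots)$ differs from the identity by at most $1/9$ in operator norm. Thus $\frac34\Gamma_0\preceq\Gamma\preceq\frac54\Gamma_0$, which gives (M1).

Direct multiplication shows that $\Gamma\psi=\psi$. Since $\gamma_2\le5/8$, the vector $\psi$ is proportional to $\phi_1$, and $\|\psi\|\le2$. Each $e_j$ with $j$ even or $j>N$ remains an eigenfunction with eigenvalue $\nu_j$. Its rank is at most $2j$, because $\Gamma\preceq\frac54\Gamma_0$. For even $j$ we have $|\langle\beta,e_j\rangle|\le(2j)^{-b}$, so (M2) holds.

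Next we bound what the curves reveal about $\zeta$. Let $\Xi$ be the matrix of the $\xi_{ij}$ with $0\le i\le n$ and $j$ odd in $(h_0,N]$, where row zero belongs to $X_0$. Regard $\zeta$ as a vector indexed by these $j$. Given the parameters, the scores $\xi_{ij}$ with $j\ge2$, and the $Y_i'$, the vector $(V_0,\dots,V_n)$ has law $\mathsf N(\Xi\zeta,\varsigma^2I)$.

Let $\bar\varsigma^2=1-o(1)$ be the mean of $\varsigma^2$ under the unconditioned prior. The variance of $\varsigma^2$ is $O(N/n^2)$. Replacing $\varsigma$ by $\bar\varsigma$ therefore changes the joint law of parameters and data by $O(\sqrt{N/n})=o(1)$ in total variation. After this replacement, removing the conditioning on $\mathcal G$ changes it by a further $o(1)$.

Reveal $\tilde\zeta\equiv\zeta+\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Since $N=o(n)$, the operator norm of $\Xi$ is at most $2\sqrt n$ with probability tending to one. On that event, $(V_0,\dots,V_n)$ can be generated as
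$$\Xi\tilde\zeta+\mathsf N\big(0,\ \bar\varsigma^2I-\Xi\Xi^\top/(9n)\big),$$
which does not require $\zeta$. Up to an error $o(1)$ in total variation, $T-V_0/2$ is thus a randomized statistic of $\tilde\zeta$ and the reduced experiment. Its target is $\mu(X_0)-V_0/2=\theta^\top\xi_0$.

Given $\tilde\zeta$, we have $\zeta\sim\mathsf N(\tilde\zeta/2,I/(18n))$. The $k$ odd coordinates of $\theta$ in $(k,3k]$ are then independent, with densities at most $C\sqrt n\,k^{a-1}$. The even coordinates keep their prior law. Applying (4.10) to either set of coordinates shows that the conditional prior satisfies (4.5) with
$$u_k\equiv c_2\max\{k^{-s},\ n^{-1/2}k^{-s_0}\},$$
after decreasing $c_2$ if necessary.

Since $s>s_0>1/2$, we have $u_{2k}\le u_k/\sqrt2$. The definition of $p_3$ gives (4.11) again. Choosing $c_1$ and $C_2$ as in Case 2 yields (4.6), and yields (4.4) on $\mathcal G$.

Apply Proposition 3 and Lemma 6(a) given $\tilde\zeta$, and average over $\tilde\zeta$. As $\mathsf P(|\theta|>A)\to0$ and $u_{h_0}\ge cr$, the probability in (4.9) is at most $0.1+o(1)$. This completes Theorem 2. □
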